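# The cost of replacing least squares by one steepest descent step in low rank matrix completion

Claude

*Autonomous unpublished manuscript*

**Abstract**

The alternating steepest descent algorithms ASD and ScaledASD are obtained from alternating least squares by replacing each least squares solve with one exact line-search. In this paper we determine how many additional iterations this can cost near a nondegenerate minimizer. Let $\kappa$ bound the condition numbers of the two subproblems, and let $c^2$ be the convergence factor of alternating least squares. We bound the convergence factors of ASD and ScaledASD by an explicit function of $c$ and $\kappa$. As $c\to1$ the worst ratio of iteration counts tends to $\kappa-1+1/\kappa$, and this value is approached by rank one completion problems from open sets of starting points. Part of the cost is due to the non-uniqueness of the factorization. Once that is removed from one search direction, the sharp constant for the local least squares model is $\max\{1,\kappa-1\}$. Moreover, for $\kappa<2/(2-c^2)$ a single step then has the same worst-case convergence factor as an exact solve.

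*Keywords:* Matrix completion, alternating minimization, steepest descent, exact line-search, convergence rate

*2020 MSC:* 15A83, 65F10, 65K05, 90C26

## 1. Introduction

A common way to complete a matrix $Z^0\in\mathbb R^{m\times n}$ from the entries indexed by $\Omega$ is to minimize

$$f(X,Y)=\tfrac12\|P_\Omega(Z^0)-P_\Omega(XY)\|_F^2,\qquad X\in\mathbb R^{m\times r},\ Y\in\mathbb R^{r\times n},\tag{1}$$

where $P_\Omega$ sets the unobserved entries to zero. PowerFactorization (PF) [7] minimizes (1) exactly over $X$ and over $Y$ in turn. Tanner and Wei [16] replace each minimization by one exact line-search, along the gradient in ASD and along a scaled gradient in ScaledASD. They prove that limit points are stationary, under a full rank assumption in the case of ScaledASD. In their Table 2 the two algorithms take between about 2 and 5.6 times as many iterations as PF. Whether the cheaper iterations pay off is decided by this ratio, and we ask how large it can be.

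Exact alternation is well understood. Near a solution it behaves as the method of alternating projections, whose convergence factor is the squared cosine $c^2$ of an angle between subspaces [9, 13]; see [4] for general convex objectives. Steepest descent on a single block has the Kantorovich factor $(\kappa-1)/(\kappa+1)$, see [1, 5].

Less is known about the combination. Linear rates for block gradient methods are proved in [2, 12, 15], and for alternating minimization with sufficiently accurate inner solves in [6]. Numerical worst-case bounds for fixed stepsizes are computed in [8]. Peng and Yin [14] find the optimal fixed stepsizes for two-block least squares with orthonormal blocks, which is the case $\kappa=1$. To our knowledge, no sharp comparison between one exact line-search and an exact solve has been given.

*We show that the worst ratio of iteration counts tends to $\kappa-1+1/\kappa$ as $c\to1$. We also show that the constant falls to $\max\{1,\kappa-1\}$ if the gauge freedom $(X,Y)\mapsto(XG,G^{-1}Y)$ is removed from one search direction.*

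Sec. 2 reduces the local analysis to an iteration on two subspaces. In Sec. 3 we bound its convergence factor and construct completion problems on which the resulting constant is sharp. The gauge fixed algorithms are analysed in Sec. 4.

## 2. Alternating steepest descent near a minimizer

Each of the three algorithms updates $X$ by an exact line-search along the steepest descent direction for an inner product on $\mathbb R^{m\times r}$, namely

$$\langle D,D'\rangle\ \ \text{(ASD)},\qquad \langle DY,D'Y\rangle\ \ \text{(ScaledASD)},\qquad \langle P_\Omega(DY),P_\Omega(D'Y)\rangle\ \ \text{(PF)}.\tag{2}$$

It then updates $Y$ in the corresponding way. We call each update a *step* and each pair of steps an *iteration*. A step whose search direction vanishes does nothing.

A stationary point $W^*=(X^*,Y^*)$ is a *regular minimizer* if both factors have rank $r$ and the Hessian $H$ of $f$ at $W^*$ is positive semidefinite with kernel

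$$\mathcal N=\{(X^*G,-GY^*):G\in\mathbb R^{r\times r}\}.$$

We do not require $f(W^*)=0$, so noise and model misfit are allowed. When $f(W^*)=0$, the condition on $H$ says that $P_\Omega$ is injective on the tangent space $\{AY^*+X^*B\}$.

Let $\mathcal H$ be the space of pairs $(A,B)$ modulo $\mathcal N$, with the inner product induced by $H$. When $f(W^*)=0$ it can be identified with the space of matrices $P_\Omega(AY^*+X^*B)$. Let $J_x$ and $J_y$ be the natural maps of the two blocks into $\mathcal H$. They are injective, and their ranges satisfy $\mathcal X+\mathcal Y=\mathcal H$. Put $K_x=J_xJ_x^*$ and $K_y=J_yJ_y^*$, with adjoints taken in the inner products (2).

Write $(\mathcal X_k,K_k)$ for $(\mathcal X,K_x)$ when $k$ is even and for $(\mathcal Y,K_y)$ when $k$ is odd. On the quadratic approximation of $f$, the error $e_k\in\mathcal H$ obeys

$$e_{k+1}=e_k-u_k,\qquad u_k=\text{the orthogonal projection of }e_k\text{ onto }\operatorname{span}(K_ke_k).\tag{3}$$

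By a *model* we mean (3) for any finite dimensional Euclidean space $\mathcal H=\mathcal X+\mathcal Y$ and any positive semidefinite $K_x,K_y$ with ranges $\mathcal X,\mathcal Y$. Its *factor* is the infimum of those $\varrho$ for which there is an $M$ with $\|e_{2i}\|\le M\varrho^i\|e_0\|$ for all $e_0$ and $i$. We describe a model by two numbers.

- $\kappa$ is an upper bound on the condition numbers of $K_x$ and $K_y$ on their ranges. For ASD, the nonzero eigenvalues of $K_x$ are those of the $r\times r$ matrices $\sum_{j:(l,j)\in\Omega}y_jy_j^T$, $1\le l\le m$, where $y_j$ are the columns of $Y^*$. For ScaledASD these matrices are multiplied by $(Y^*Y^{*T})^{-1}$.
- $c<1$ is the cosine of the Friedrichs angle. It is the largest value of $\langle x,y\rangle$ over $x\in\mathcal X$ and $y\in\mathcal Y$ of norm at most one that are orthogonal to $\mathcal X\cap\mathcal Y$.

For PF, $K_k$ is the orthogonal projector $P_k$ onto $\mathcal X_k$. In that case $\|e_{2i}\|\le c^{2i-1}\|e_0\|$, with equality for the worst $e_0$ [9], so the factor is $c^2$.

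**Lemma 2.1.** *Let $W^*$ be a regular minimizer whose model has factor at most $\varrho<1$. From every sufficiently close starting point the algorithm converges to a pair with product $X^*Y^*$. If $W^*$ is a limit point of $(X_i,Y_i)$, then $(X_i,Y_i)\to W^*$ and*

$$\limsup_{i\to\infty}\|X_iY_i-X^*Y^*\|_F^{1/i}\le\varrho.\tag{4}$$

*Proof.* The pairs $(X^*G,G^{-1}Y^*)$ form a manifold $\mathcal O$ of stationary points whose tangent space at $W^*$ is $\mathcal N$. Near $W^*$, therefore, $f(W)-f(W^*)$ is comparable to $\delta(W)^2$, where $\delta(W)=\operatorname{dist}(W,\mathcal O)$. The block Hessians are positive definite there, so the stepsizes are bounded. Hence a step is a continuous function of the current point and the partial gradient, homogeneous of degree one in the latter, and its length is $O(\delta)$.

Fix $\varrho'\in(\varrho,1)$, and choose $N$ such that $\|e_{2N}\|<\varrho'^N\|e_0\|$ for all $e_0\ne0$. We claim that $N$ iterations started in some neighbourhood of $W^*$ multiply $f-f(W^*)$ by at most $\varrho'^{2N}$.

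Otherwise this fails along a sequence $W^j\to W^*$. Write $W^j=\bar W^j+\delta_jE^j$, where $\bar W^j$ is the nearest point of $\mathcal O$ and $\delta_j=\delta(W^j)$. Along a subsequence, $E^j$ tends to a unit vector orthogonal to $\mathcal N$, whose class $e_0$ is nonzero. Uniformly for bounded $E$,

$$\delta_j^{-1}\nabla f(\bar W^j+\delta_jE)\to HE,\qquad \delta_j^{-2}\big(f(\bar W^j+\delta_jE)-f(W^*)\big)\to\tfrac12\langle E,HE\rangle.$$

The first $2N$ rescaled steps thus converge to those of the model. This gives $\|e_{2N}\|\ge\varrho'^N\|e_0\|$, a contradiction.

By the claim, a sequence started close enough to $W^*$ has total length $O(\delta)$. It stays in the neighbourhood and converges to a point of $\mathcal O$, with $\delta=O(\varrho'^i)$. If $W^*$ is a limit point, this applies to a tail of the sequence for every $\varrho'$. □

The following notation is used throughout. Put $g_k=P_ke_k$, which is the step an exact solve would take, and $\ell_k=g_k-u_k=P_ke_{k+1}$, which is the part left undone. Then

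$$g_{k+2}=\ell_k-P_ku_{k+1}.\tag{5}$$

In a model, $u_k$ is the projection of $g_k$ onto $\operatorname{span}(K_kg_k)$. The Kantorovich inequality gives $\|u_k\|^2\ge4\kappa(1+\kappa)^{-2}\|g_k\|^2$, and so

$$\langle u_k,\ell_k\rangle=0,\qquad \|u_k+2\ell_k\|^2\le\Lambda\|u_k\|^2,\qquad\text{where }\ \Lambda:=\kappa-1+\frac1\kappa.\tag{6}$$

## 3. The cost of one steepest descent step

Let $h$ be the root in $[c,1)$ of $h^2(h^2-c^2)=(\Lambda-1)(1-h^2)$, and define

$$\varrho(c,\kappa)=\frac{h(h+c)}{2+ch-h^2}.\tag{7}$$

Then $\varrho(c,1)=c^2$ and $\varrho(0,\kappa)=(\kappa-1)/(\kappa+1)$, so (7) interpolates between the two classical factors.

**Theorem 3.1.** *If a limit point of ASD or ScaledASD is a regular minimizer, then the iterates converge to it and (4) holds with*

$$\varrho=\varrho(c,\kappa)\le\frac{\Lambda}{\Lambda+1-c^2}.\tag{8}$$

The number of iterations per digit of accuracy is inversely proportional to $|\log\varrho|$. By (8), the ratio $\log c^2/\log\varrho$ is at most $\Lambda+o(1)$ as $c\to1$. The constant $\Lambda$ cannot be improved.

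**Theorem 3.2.** *For every $\kappa>1$ there is a sequence of noiseless rank one completion problems with regular solutions, block condition numbers equal to $\kappa$, and cosines $c_N\to1$, which has the following property. From a nonempty open set of starting points, PF converges to $Z^0$ with factor at most $c_N^2$, while ASD and ScaledASD satisfy*

$$\lim_{i\to\infty}\|X_iY_i-Z^0\|_F^{1/i}=\varrho_N,\qquad\text{where}\qquad \lim_{N\to\infty}\frac{\log c_N^2}{\log\varrho_N}=\kappa-1+\frac1\kappa.$$

### 3.1. Convergence analysis

Call a sequence $e_{k+1}=e_k-u_k$ in $\mathcal H$ with $u_k\in\mathcal X_k$ *admissible* if it satisfies (6). This retains only the exactness of the line-search and a bound on the angle between $u_k$ and $g_k$. The same relaxation is used for one block in [10]. For admissible sequences we can find the worst case exactly, for all $c$ and $\kappa$.

**Lemma 3.3.** *For every $\varrho>\varrho(c,\kappa)$ there is an $M=M(c,\kappa,\varrho)$ such that all admissible sequences satisfy $\|e_{2i}\|\le M\varrho^i\|e_0\|$. Conversely, for suitable subspaces with cosine $c$, there is an admissible sequence with $e_0\ne0$ and $\|e_{2i}\|=\varrho(c,\kappa)^i\|e_0\|$.*

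The proof uses Parseval's identity with exponential weights, as in the theory of integral quadratic constraints [3, 11].

*Proof.* Regard $u_k$ and $\xi_k:=u_k+2\ell_k$ as elements of the external direct sum $\mathcal X\oplus\mathcal Y$. On this space the operator $S(x,y)=-(P_{\mathcal X}y,P_{\mathcal Y}x)$ is symmetric, with eigenvalues in $[-c,c]\cup\{\pm1\}$. By (5),

$$\xi_{k+2}-\xi_k+u_{k+2}+u_k-2Su_{k+1}=0.\tag{9}$$

The first assertion uses $c$ only as an upper bound, so by continuity of (7) we may assume $c>0$. Take $h'\in(h,1)$ and put

$$\Lambda'=1+\frac{h'^2(h'^2-c^2)}{1-h'^2},\quad w^2=\frac{h'(h'+c)}{2+ch'-h'^2},\quad Q=\frac{1+w^2}{1-w^2}=\frac{1+ch'}{1-h'^2},\quad x_0=\frac{h'+c}{1+ch'}.$$

Then $\Lambda'>\Lambda$, both $w$ and $x_0$ lie in $(c,1)$, and $w^2\to\varrho(c,\kappa)$ as $h'\to h$.

For $|\nu|=w$ and real $\gamma$, let $\psi(\nu,\gamma)=(1+\nu^2-2\gamma\nu)/(1-\nu^2)$. With $x=2\operatorname{Re}\nu/(1+w^2)\in(-1,1)$, a direct calculation gives

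$$\operatorname{Re}\psi=\frac{(1-\gamma x)/Q}{1-x^2},\qquad|\psi|^2=\frac{(x-\gamma)^2+(1-\gamma^2)/Q^2}{1-x^2}.\tag{10}$$

At $(x,\gamma)=(x_0,c)$ the right-hand sides equal $1$ and $\Lambda'$. Consider

$$p(x,\gamma)=(cx-x_0\gamma)^2+\frac{(x_0-c)^2(c^2-\gamma^2)}{1-c^2}.$$

This is nonnegative for $|\gamma|\le c$. It is also nonnegative for $\gamma=\pm1$ and $|x|\le1$, where it equals $(x_0\mp cx)^2-(x_0-c)^2$.

The combinations of $1,x^2,x\gamma,\gamma^2$ that vanish at $(1,1)$ form a three dimensional space containing $p$. The two numerators in (10) and $1-x^2$ are a basis of it. Hence there are real constants with

$$\frac{p(x,\gamma)}{1-x^2}=A_1|\psi|^2+A_2\operatorname{Re}\psi+A_3.$$

The coefficient of $\gamma^2$ in $p$ is $c(2x_0-c-cx_0^2)/(1-c^2)>0$, so $A_1>0$. Since $p(x_0,c)=0$, we also have $A_1\Lambda'+A_2+A_3=0$.

Let $\mathcal B(\xi,u)=A_1\|\xi\|^2+A_2\operatorname{Re}\langle\xi,u\rangle+A_3\|u\|^2$. Diagonalizing $S$ gives the first inequality below, for all complex $u$, and (6) gives the second:

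$$\mathcal B(\psi(\nu,S)u,u)\ge0,\qquad\mathcal B(\xi_k,u_k)\le-A_1(\Lambda'-\Lambda)\|u_k\|^2.\tag{11}$$

To bound $e_N$, replace all steps from $k=N$ onwards by exact ones, $u_k=g_k$. The new sequence is admissible and is $O(c^k)$. Therefore $U^2=\sum_kw^{-2k}\|u_k\|^2$ is finite, and the series $\hat u=\sum_k\nu^{-k}u_k$ and $\hat\xi=\sum_k\nu^{-k}\xi_k$ converge on $|\nu|=w$.

By (9), $\hat\xi=\psi(\nu,S)\hat u+O(\|e_0\|)$, where the remainder comes from the terms with $k=0,1$. Parseval's identity and (11) now give

$$A_1(\Lambda'-\Lambda)U^2\le-\sum_kw^{-2k}\mathcal B(\xi_k,u_k)\le C\big(U\|e_0\|+\|e_0\|^2\big),$$

with $C$ depending only on $c$ and $h'$. Thus $U\le M\|e_0\|$, and

$$\|e_N\|^2=\sum_{k\ge N}\|u_k\|^2\le M^2w^{2N}\|e_0\|^2.$$

For the converse take $h'=h$; the case $h=0$ is trivial. Since $h\ge c$, we have $1-x_0^2\ge Q^{-2}$, that is, $x_0\le2w/(1+w^2)$. So some $\nu$ with $|\nu|=w$ has $x=x_0$.

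Take unit vectors $a_0,a_1\in\mathbb C^2$ with inner product $-c$, and let $\mathcal X_k$ be the real plane $\mathbb Ca_k$, with indices modulo 2. Put $u_k=\nu^ka_k$ and $e_k=\sum_{j\ge k}u_j$. Then $g_k=(1-c\nu)(1-\nu^2)^{-1}u_k$, so $\xi_k=\psi(\nu,c)u_k$. As $\operatorname{Re}\psi=1$ and $|\psi|^2=\Lambda$, the sequence is admissible, and $e_{k+2}=\nu^2e_k$. □

*Proof of Thm. 3.1.* Convergence with factor $\varrho(c,\kappa)$ follows from Lems. 2.1 and 3.3. For (8), note that $c\le h$ implies $\varrho(c,\kappa)\le h^2$, and that $h^2(1-c^2)=(1-h^2)(\Lambda-1+h^2)\le\Lambda(1-h^2)$. □

### 3.2. Completion problems on which the constant is sharp

*Proof of Thm. 3.2.* Let $m=n=2N$ with $N$ large, and $d=\lfloor N/\kappa\rfloor$. Let $B$ be the $N\times N$ circulant matrix whose first row consists of $d$ ones followed by zeros. Take

$$\Omega=\operatorname{supp}\begin{pmatrix}\mathbf 1\mathbf 1^T&I\\I&B\end{pmatrix},\quad Z^0=zz^T,\quad z=\begin{pmatrix}\alpha\mathbf 1\\\beta\mathbf 1\end{pmatrix},\quad\alpha=\sqrt{\frac{d-\kappa}{Nd-1}},\quad\beta=\sqrt{\frac{\kappa N-1}{Nd-1}}.$$

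In rank one the scaling in ScaledASD is a scalar, so the two algorithms coincide.

*The model.* Use the normalized images of the coordinate vectors as an orthonormal basis of $\mathcal X$, and do the same for $\mathcal Y$ with the signs reversed. Since $N\alpha^2+\beta^2=1$ and $d\beta^2+\alpha^2=\kappa$, both $K_x$ and $K_y$ become $\operatorname{diag}(I,\kappa I)$. The map $-P_{\mathcal X}:\mathcal Y\to\mathcal X$ has the matrix

$$C=\begin{pmatrix}\alpha^2\mathbf 1\mathbf 1^T&\alpha\beta\kappa^{-1/2}I\\\alpha\beta\kappa^{-1/2}I&\beta^2\kappa^{-1}B\end{pmatrix}.$$

The discrete Fourier transform splits $C$ into $2\times2$ blocks $C_0,\dots,C_{N-1}$. At each frequency $K_x$ and $K_y$ act as $K=\operatorname{diag}(1,\kappa)$. At frequency zero, $C_0=I-vv^T$ with $v=(\beta,-\alpha/\sqrt\kappa)$.

For $1\le j\le N/2$, the $j$th eigenvalue of $B/d$ has modulus at most $N/(2jd)$. For fixed $j$ this modulus tends to $|\sin(\pi j/\kappa)|/(\pi j/\kappa)<1$. Hence there is a $\bar c<1$ such that $\|C_j\|\le\bar c$ for all $j\ne0$ and all large $N$.

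The singular value $1$ of $C$ is therefore simple, so $\dim(\mathcal X+\mathcal Y)=4N-1$ and the solution is regular. Moreover,

$$c_N=1-\|v\|^2\to1,\qquad v_N:=\frac v{\|v\|}\to v_\infty=\frac{(\kappa^{3/2},-1)}{\sqrt{1+\kappa^3}}.$$

*Frequency zero.* This three dimensional part of $\mathcal H$ is invariant under (3). An error $e_k$ in it is determined by the coordinates $g_k,\ell_{k-1}\in\mathbb R^2$ of its projections onto $\mathcal X_k$ and $\mathcal X_{k+1}$. Their sum lies in the range of $I-C_0$, so $g_k+\ell_{k-1}=s_kv_N$ for a scalar $s_k$.

For $p\in\mathbb R^2$ put $t(p)=\langle p,Kp\rangle/\|Kp\|^2$ and $u(p)=t(p)Kp$. In terms of $p_k=g_k/s_k$, (5) becomes

$$\frac{s_{k+1}}{s_k}=\mu(p_k):=1-(1-c_N)\langle u(p_k),v_N\rangle,\qquad p_{k+1}=v_N-\frac{p_k-u(p_k)}{\mu(p_k)}.\tag{12}$$

As $N\to\infty$, the second map converges with its derivatives, locally away from $p=0$, to $p\mapsto v_\infty-p+u(p)$. The limit has the fixed point

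$$p^*=\frac{(1+\kappa)(\sqrt\kappa,-1)}{2\sqrt{1+\kappa^3}},\qquad\text{with}\quad t(p^*)=\frac2{1+\kappa},\quad u(p^*)=\frac{(\sqrt\kappa,-\kappa)}{\sqrt{1+\kappa^3}},\quad\langle u(p^*),v_\infty\rangle=\frac1\Lambda.$$

With $q=(\kappa-1)/(\kappa+1)$ and $a=Kp^*/\|Kp^*\|$, the derivative of $p-u(p)$ at $p^*$ is $q(I-2aa^T)\operatorname{diag}(1,-1)$. Its norm is $q<1$. By the implicit function theorem, (12) has a linearly stable fixed point $p_N\to p^*$. It corresponds to a unit vector $e^*\in\mathcal H$ that one iteration of the model multiplies by

$$\varrho_N=\mu(p_N)^2=\Big(1-(1-c_N)\big(\Lambda^{-1}+o(1)\big)\Big)^2.\tag{13}$$

*The other frequencies.* The stepsizes are invariant under cyclic shifts, so their derivatives at $e^*$ vanish along the nonzero frequencies. There the derivative of the model iteration is the linear iteration with fixed stepsize $t=t(p_N)$.

Such a step lowers $\|e\|^2$ by $\langle g,tK(2I-tK)g\rangle$, which is positive unless $g=0$. One iteration is therefore a strict contraction at each nonzero frequency. Its norm is bounded away from 1 uniformly over the compact set where $\|C_j\|\le\bar c$ and $t$ is near $2/(1+\kappa)$. For large $N$ this norm is less than $\varrho_N$. Hence $e^*$ is a linearly stable fixed point of the map that the model induces on the unit sphere of $\mathcal H$.

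*The algorithm.* ASD commutes with $(X,Y)\mapsto(\lambda X,Y/\lambda)$, so it acts on the rank one matrices $Z$ near $Z^0$. As a chart, take the projection of $P_\Omega(Z-Z^0)$ onto $\mathcal H$ and write it as $\delta e$ with $\|e\|=1$.

The numerator and denominator of each stepsize are $\delta^2$ times smooth functions of $(\delta,e)$ that do not vanish at $(0,e^*)$. One iteration therefore has the form $\delta e\mapsto\delta\Phi(\delta,e)$, where $\Phi$ is smooth near $(0,e^*)$ and $\Phi(0,\cdot)$ is the model iteration.

The map $(\delta,e)\mapsto(\delta\|\Phi\|,\Phi/\|\Phi\|)$ fixes $(0,e^*)$ and has a block triangular Jacobian there. Its eigenvalues are $\varrho_N$ and those of the sphere map, so the fixed point attracts a neighbourhood. For all starting points in it with $\delta>0$ we obtain $\delta_{i+1}/\delta_i\to\varrho_N$.

After shrinking the neighbourhood, Lem. 2.1 gives the assertion about PF, since $c_N$ does not depend on the factorization of $Z^0$. The limit of $\log c_N^2/\log\varrho_N$ follows from (13). □

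## 4. Gauge fixed alternating steepest descent

In the problems of Sec. 3.2, $u(p^*)$ is not parallel to $v_\infty$. Every step thus has a component in $\mathcal X\cap\mathcal Y=\{J_x(X^*G)\}$, which the next step almost exactly undoes. Alg. 1 removes this component from the update of $X$. Doing so involves $r^2$ linear constraints, so it is inexpensive only for small $r$. We use it here to isolate the effect of the gauge freedom.

**Algorithm 1** Gauge fixed ASD or ScaledASD

> **Input:** $P_\Omega(Z^0)$, $X_0\in\mathbb R^{m\times r}$, $Y_0\in\mathbb R^{r\times n}$
>
> **Repeat**
> 1. Compute the search direction of ASD or ScaledASD for $X_i$.
> 2. Project it, in the inner product (2), onto $\{D:X_i^TP_\Omega(DY_i)Y_i^T=0\}$.
> 3. Obtain $X_{i+1}$ by exact line-search along the projected direction.
> 4. Obtain $Y_{i+1}$ as in ASD or ScaledASD.
>
> **Until** a stopping test is met

Near a regular minimizer, the subspace in step 2 is the orthogonal complement of $\{X_iG\}$ with respect to the positive definite block Hessian. It therefore varies continuously, and the proof of Lem. 2.1 applies unchanged.

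In the model, $\mathcal X$ is replaced by the orthogonal complement of $\mathcal X\cap\mathcal Y$ in $\mathcal X$. This preserves $\mathcal H$ and $c$. The block Hessian is compressed to a subspace, so $\kappa$ remains a valid bound.

Let $\varrho_0(c,\kappa)$ be the supremum of the factors of all models with $\mathcal X\cap\mathcal Y=\{0\}$, cosine $c$, and condition numbers at most $\kappa$. Then $c^2\le\varrho_0(c,\kappa)\le\varrho(c,\kappa)$, the lower bound coming from $K_k=P_k$.

**Theorem 4.1.** *If a limit point of Alg. 1 is a regular minimizer, then the iterates converge to it and (4) holds with $\varrho=\varrho_0(c,\kappa)$. Moreover:*

*(a) $\varrho_0(c,\kappa)=c^2$ if $\kappa<2/(2-c^2)$;*

*(b) $\varrho_0(c,\kappa)>c^2$ if $\kappa>1+c^2$;*

*(c) for every $\kappa\ge1$,*

$$\lim_{c\to1}\frac{\log c^2}{\log\varrho_0(c,\kappa)}=\max\{1,\kappa-1\}.$$

For $1<\kappa<2$ and large $N$, part (a) applies to the problems of Thm. 3.2. On them Alg. 1 achieves the factor $c_N^2$ of PF, whereas ASD and ScaledASD do not.

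The first assertion of Thm. 4.1 is Lem. 2.1. Parts (a) and (b) follow from Lems. 4.2 and 4.3. Part (c) follows for $\kappa>2$ from Lems. 4.3 and 4.5, and then for $\kappa\le2$ because $\varrho_0$ is nondecreasing in $\kappa$ and at least $c^2$.

The upper bounds cannot follow from (6) alone, since the extremal sequence of Lem. 3.3 has $\mathcal X\cap\mathcal Y=\{0\}$. They use the fact that $K_x$ and $K_y$ are the same in every iteration.

Rescale each $K=K_k$ so that its spectrum on $\mathcal X_k$ lies in $[1,\kappa]$; this does not change (3). On $\mathcal X_k$ define

$$[u,z]=\langle u,K^{-1}z\rangle,\qquad\theta(u)=\frac{\|u\|^2}{[u,u]}\in[1,\kappa],\qquad\Gamma(u)=\theta(u)K^{-1}u,\qquad\Gamma(0)=0.$$

Then (3) gives $g_k=\Gamma(u_k)$. The two forms

$$\kappa[\cdot,\cdot]-\langle\cdot,\cdot\rangle\qquad\text{and}\qquad\langle\cdot,\cdot\rangle-[\cdot,\cdot]\tag{14}$$

are positive semidefinite.

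### 4.1. When one step is as good as an exact solve

**Lemma 4.2.** *If $\mathcal X\cap\mathcal Y=\{0\}$ and $\kappa<2/(2-c^2)$, then $\|e_k\|\le Mc^k\|e_0\|$ with $M=M(c,\kappa)$.*

*Proof.* The hypothesis gives $\kappa-1<c^2$ and $a:=(2-\kappa)/\kappa>1-c^2$. Write $u_k$ as a nonnegative multiple of a vector $d_k\in\mathcal X_k$ with $[d_k,d_k]=1$, chosen arbitrarily if $u_k=0$. Put $\theta_k=\|d_k\|^2$ and

$$V_k=c^2\|u_k\|^2+\|u_{k+1}\|^2+2\langle u_k,u_{k+1}\rangle+\frac{a\theta_k\theta_{k+1}-1+c^2}{c^2}\|u_{k+1}\|^2.$$

The first three terms have a nonnegative sum, because $|\langle u_k,u_{k+1}\rangle|\le c\|u_k\|\|u_{k+1}\|$. Thus $V_k\ge c^{-2}(a-1+c^2)\|u_{k+1}\|^2$. Also $V_0=O(\|e_0\|^2)$, and $\|e_k\|^2=\sum_{j\ge k}\|u_j\|^2$ since $e_k\to0$ by Lem. 3.3. It therefore suffices to prove $V_{k+1}\le c^2V_k$.

Abbreviate $(u,v,u')=(u_k,u_{k+1},u_{k+2})$ and $(\theta,\theta')=(\theta_k,\theta_{k+2})$. Write $d_{k+2}=\alpha d_k+\beta d^\perp$, where $d_k,d^\perp$ are orthonormal for $[\cdot,\cdot]$ and $\alpha^2+\beta^2=1$. If $\beta=0$, the vector $d^\perp$ is not needed and the right-hand side of (15) below is zero. With $b=\langle d_k,d^\perp\rangle$ and $\eta=\|d^\perp\|^2$ we have

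$$\theta'=\alpha^2\theta+2\alpha\beta b+\beta^2\eta.$$

Put $A=\alpha\sqrt{\theta'/\theta}$ and $B=-\beta b/\sqrt{\theta\theta'}$. Equation (5) reads $\Gamma(u')=\Gamma(u)-u-P_kv$. Its inner products with $d_k/\|d_k\|$ and with $u'$ give

$$\langle v,d_k/\|d_k\|\rangle=-A\|u'\|,\qquad\langle v,u'\rangle=B\|u\|\|u'\|-\|u'\|^2.$$

In particular $c^2\|v\|^2\ge A^2\|u'\|^2$. Substituting the two identities,

$$V_{k+1}-c^2V_k=2(B+c^2A)\|u\|\|u'\|-c^4\|u\|^2+\frac{a\theta_{k+1}\theta'-1}{c^2}\|u'\|^2-(a\theta\theta_{k+1}-1+c^2)\|v\|^2.$$

We maximize over $\|u\|$, use the lower bound on $\|v\|$, and eliminate $2\alpha\beta b$ through the formula for $\theta'$. This yields

$$\begin{aligned}V_{k+1}-c^2V_k&\le\frac{\|u'\|^2}{c^2}\Big(A^2+2AB-1+\frac{B^2}{c^2}+a\theta_{k+1}(\theta'-\theta A^2)\Big)\\&=\frac{\beta^2\|u'\|^2}{c^2\theta}\Big(\eta+\frac{b^2}{c^2\theta'}-\theta-\theta'+a\theta_{k+1}\theta\theta'\Big).\end{aligned}\tag{15}$$

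By (14), $b^2\le(\kappa-\theta)(\kappa-\eta)\le c^2(\kappa-\eta)$. Since also $a\theta_{k+1}\le2-\kappa$, the last bracket is at most

$$\kappa-\theta-\theta'+(2-\kappa)\theta\theta'.$$

This expression is affine in each of $\theta,\theta'\in[1,\kappa]$. Its values at the corners of the square are $0$, $-(\kappa-1)^2$ and $-\kappa(\kappa-1)^2$, so it is nonpositive. □

**Lemma 4.3.** *If $\kappa>1+c^2$, then $\varrho_0(c,\kappa)\ge w^2$ for some $w\in(c,1)$. For fixed $\kappa>2$, this $w$ satisfies $(1-c)/(1-w)\to\kappa-1$ as $c\to1$.*

*Proof.* The function $(1+w^2)(1-cw)/(1-w^2)$ equals $1+c^2$ at $w=c$ and tends to infinity as $w\to1$. Choose $w\in(c,1)$ at which it equals $\kappa$. As $c\to1$ we get $(1-cw)/(1-w)\to\kappa$, which is the stated limit.

Take unit vectors $a_0,a_1,b_0,b_1\in\mathbb R^4$, mutually orthogonal except that $\langle a_0,a_1\rangle=-c$. With indices of these vectors taken modulo 2, put

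$$K_k=a_ka_k^T+\kappa b_kb_k^T,\qquad u_k=w^k\big(a_k+(-1)^{\lfloor k/2\rfloor}sb_k\big),\qquad e_k=\sum_{j\ge k}u_j.$$

Then

$$g_k=w^k\Big(\frac{1-cw}{1-w^2}a_k+\frac{(-1)^{\lfloor k/2\rfloor}s}{1+w^2}b_k\Big),$$

so $K_kg_k$ is parallel to $u_k$. The condition $\langle g_k-u_k,u_k\rangle=0$ reads $s^2w/(1+w^2)=(w-c)/(1-w^2)$, which has a real solution $s$. With this choice $(e_k)$ satisfies (3), and $\|e_{k+2}\|=w^2\|e_k\|$. □

### 4.2. The cost for larger condition numbers

**Lemma 4.4.** *Let $\kappa\ge2$ and $\lambda=\kappa/(\kappa-1)$. For all $u,z\in\mathcal X_k$,*

$$2\langle\Gamma(u),z\rangle+\lambda\langle\Gamma(z)-z,u\rangle\le\frac{\kappa}{\sqrt{\kappa-1}}\|u\|\|z\|.\tag{16}$$

*Proof.* By homogeneity assume $[u,u]=[z,z]=1$. Put

$$\theta=\|u\|^2\in[1,\kappa],\qquad s=\lambda(\|z\|^2-1)\in[0,\kappa],\qquad\delta=2\theta+s-\kappa.$$

Let $y_1,y_2$ be the values of the two forms (14) at $(u,z)$. The left-hand side of (16) equals $((\kappa+\delta)y_1+\delta y_2)/(\kappa-1)$. The Cauchy–Schwarz inequality gives $\lambda y_1^2\le(\kappa-\theta)(\kappa-s)$ and $\lambda y_2^2\le(\theta-1)s$. It therefore suffices to prove

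$$L^2\le\kappa^2\theta\big(\kappa+(\kappa-1)s\big),\quad\text{where}\quad L=(\kappa+\delta)\sqrt{(\kappa-\theta)(\kappa-s)}+|\delta|\sqrt{(\theta-1)s}.\tag{17}$$

By continuity we may assume $s>0$. For any $\omega>0$, Cauchy–Schwarz gives $L^2\le\frac12AB$, where

$$A=2(\kappa+\delta)(\kappa-\theta)+\frac{2\delta^2(\theta-1)}\omega,\qquad B=(\kappa+\delta)(\kappa-s)+\omega s=2\kappa\theta+(\omega-\delta)s.$$

If $0<\delta\le\kappa s$, take $\omega=\delta$. Then $B=2\kappa\theta$ and $A=\kappa^2+\kappa s+(\kappa-2)\delta\le\kappa(\kappa+(\kappa-1)s)$, which gives (17).

Otherwise take $\omega=\delta+\kappa-2=2(\theta-1)+s$. Then

$$A=\kappa^2+\kappa s+(\kappa-2)s\,\frac\delta\omega,\qquad B=2\kappa\theta+(\kappa-2)s.$$

If $\delta\le0$, then $A\le\kappa^2+\kappa s\le2\kappa^2\theta$, and so

$$\tfrac12AB\le\kappa\theta(\kappa^2+\kappa s)+\kappa^2\theta(\kappa-2)s.$$

If $\delta>\kappa s$, then $2\theta>\kappa+(\kappa-1)s$. Since $\delta\le\omega$, we get $A\le\kappa^2+2(\kappa-1)s\le2\kappa(\kappa-1)\theta$, and so

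$$\tfrac12AB\le\kappa\theta\big(\kappa^2+2(\kappa-1)s\big)+\kappa\theta(\kappa-1)(\kappa-2)s.$$

In both cases the bound equals the right-hand side of the inequality in (17). □

**Lemma 4.5.** *Fix $\kappa>2$ and put $\varepsilon=1-c^2$. As $\varepsilon\to0$,*

$$\log\frac1{\varrho_0(c,\kappa)}\ge\big(1-O(\varepsilon^{1/4})\big)\frac{\varepsilon}{\kappa-1}.$$

*Proof.* The constants $C$ and those implied by $O(\cdot)$ depend only on $\kappa$. We may stop as soon as the error vanishes.

Since $\mathcal X\cap\mathcal Y=\{0\}$, we can write $e_k=z_k+z_{k+1}$ with $z_k\in\mathcal X_k$ and $z_{k+2}=z_k-u_k$. Put

$$R_k=\frac{\|e_k\|^2}{\|z_k\|^2}\in[\varepsilon,\infty],\qquad\tau_k=\frac{\|u_k\|^2}{\|e_k\|^2},\qquad D_{a,b}=\log\frac{\|e_a\|^2}{\|e_b\|^2}\ge\sum_{k=a}^{b-1}\tau_k.$$

*Large $R_k$.* By (6), $\|P_ke_k\|\le C\|u_k\|$ and $\|P_{k+1}e_k\|\le\|u_k\|+C\|u_{k+1}\|$. Hence

$$\|e_k\|^2=\langle P_ke_k,z_k\rangle+\langle P_{k+1}e_k,z_{k+1}\rangle\le C(\|u_k\|+\|u_{k+1}\|)(\|z_k\|+\|e_k\|).$$

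For small $\varepsilon$ it follows that

$$R_k>\varepsilon^{1/2}\quad\Longrightarrow\quad D_{k,k+2}\ge\varepsilon^{1/2}/C\ge2\varepsilon.\tag{18}$$

*Small $R_k$.* Suppose $R_k\le\varepsilon^{1/4}$, and put $\sigma_k=1-\|z_{k+1}\|^2/\|z_k\|^2$. Then

$$\frac{2\langle\Gamma(u_k),z_k\rangle}{\|z_k\|^2}=\frac{2\langle e_k,z_k\rangle}{\|z_k\|^2}=R_k+\sigma_k.$$

This gives $|\sigma_k|\le R_k+C\sqrt{R_k\tau_k}$, and so

$$\sigma_k=\log\frac{\|z_k\|^2}{\|z_{k+1}\|^2}+O\big(R_k(R_k+\tau_k)\big).$$

On each of the two subspaces, $\varphi(z)=-\frac12\log\theta(z)$ is bounded. Its gradient is $(\Gamma(z)-z)/\|z\|^2$ and its Hessian is $O(\|z\|^{-2})$. Therefore

$$\frac{\langle\Gamma(z_k)-z_k,u_k\rangle}{\|z_k\|^2}=\varphi(z_k)-\varphi(z_{k+2})+O(R_k\tau_k).$$

Apply (16) to $(u_k,z_k)$ and divide by $\|z_k\|^2$. The right-hand side becomes $\kappa\sqrt{R_k\tau_k/(\kappa-1)}$, which is at most $\frac\kappa2\big(\frac{R_k}{\kappa-1}+\tau_k\big)$. We obtain

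$$\frac{\kappa-2}{2(\kappa-1)}R_k+\log\frac{\|z_k\|^2}{\|z_{k+1}\|^2}+\lambda\big(\varphi(z_k)-\varphi(z_{k+2})\big)\le\frac\kappa2\tau_k+C\varepsilon^{1/4}(R_k+\tau_k).$$

Suppose this applies for all $a\le k<b$. We sum it, using $R_k\ge\varepsilon$ and $\log(\|z_a\|^2/\|z_b\|^2)=D_{a,b}+\log(R_b/R_a)$. For small $\varepsilon$ the result is

$$\Big(\frac{\kappa-2}2+C\varepsilon^{1/4}\Big)D_{a,b}\ge\Big(\frac{\kappa-2}{2(\kappa-1)}-C\varepsilon^{1/4}\Big)\varepsilon(b-a)+\log\frac{R_b}{R_a}-C.\tag{19}$$

*Combining the estimates.* Divide the steps into consecutive intervals as follows. An interval starting at $a$ has length two if $R_a>\varepsilon^{1/2}$. Otherwise it ends at the first $b$ with $R_b>\varepsilon^{1/4}$, if there is one.

At the end of an interval of the second kind, $\log(R_b/R_a)\ge\frac14\log(1/\varepsilon)$, which exceeds $C$ for small $\varepsilon$. By (18) and (19), every completed interval satisfies

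$$D_{a,b}\ge\big(1-O(\varepsilon^{1/4})\big)\frac{\varepsilon(b-a)}{\kappa-1}.$$

Up to any given step, at most one interval is incomplete. It satisfies the same bound up to an additive constant depending only on $\kappa$ and $\varepsilon$; for the second kind this follows from (19) and $R_b/R_a\ge\varepsilon^{1/2}$. Adding the intervals bounds $\|e_{2i}\|/\|e_0\|=\exp(-D_{0,2i}/2)$ as required, uniformly in the model and in $e_0$. □

## 5. Conclusion

Near a regular minimizer at which PF converges slowly, replacing its least squares solves by single steepest descent steps multiplies the worst-case iteration count by at most $\kappa-1+1/\kappa+o(1)$. Rank one completion problems show that this constant is sharp, even on open sets of starting points. Fixing the gauge lowers the constant to $\max\{1,\kappa-1\}$ and removes the loss entirely when $\kappa<2/(2-c^2)$.

Some questions remain open. For fixed $c$, the factor (7) is exact for admissible sequences, but we have not determined the worst factor of ASD itself. The condition number up to which the gauge fixed model loses nothing is located only between $2/(2-c^2)$ and $1+c^2$; these bounds differ by less than $0.18$ and agree as $c\to1$. Finally, the example in Lem. 4.3 is a general two-block least squares problem, and we have not realized it as a completion problem.

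## References

[1] H. Akaike. On a successive transformation of probability distribution and its application to the analysis of the optimum gradient method. *Annals of the Institute of Statistical Mathematics*, 11:1–16, 1959.

[2] A. Beck and L. Tetruashvili. On the convergence of block coordinate descent type methods. *SIAM Journal on Optimization*, 23(4):2037–2060, 2013.

[3] R. Boczar, L. Lessard, and B. Recht. Exponential convergence bounds using integral quadratic constraints. In *Proceedings of the 54th IEEE Conference on Decision and Control*, 2015.

[4] J. W. Both. On the rate of convergence of alternating minimization for non-smooth non-strongly convex optimization in Banach spaces. arXiv:1911.00404, 2019.

[5] E. de Klerk, F. Glineur, and A. B. Taylor. On the worst-case complexity of the gradient method with exact line search for smooth strongly convex functions. *Optimization Letters*, 11:1185–1199, 2017.

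[6] W. Ha and R. F. Barber. Alternating minimization and alternating descent over nonconvex sets. arXiv:1709.04451, 2017.

[7] J. P. Haldar and D. Hernando. Rank-constrained solutions to linear matrix equations using PowerFactorization. *IEEE Signal Processing Letters*, 16(7):584–587, 2009.

[8] Y. Kamri, F. Glineur, J. M. Hendrickx, and I. Necoara. On the worst-case analysis of cyclic block coordinate descent type algorithms. arXiv:2507.16675, 2025.

[9] S. Kayalar and H. L. Weinert. Error bounds for the method of alternating projections. *Mathematics of Control, Signals, and Systems*, 1:43–59, 1988.

[10] A. V. Knyazev and I. Lashuk. Steepest descent and conjugate gradient methods with variable preconditioning. *SIAM Journal on Matrix Analysis and Applications*, 29(4):1267–1280, 2007.

[11] A. Megretski and A. Rantzer. System analysis via integral quadratic constraints. *IEEE Transactions on Automatic Control*, 42(6):819–830, 1997.

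[12] G. Olikier, A. Uschmajew, and B. Vandereycken. Gauss-Southwell type descent methods for low-rank matrix optimization. arXiv:2306.00897, 2023.

[13] I. Oseledets, M. Rakhuba, and A. Uschmajew. Alternating least squares as moving subspace correction. *SIAM Journal on Numerical Analysis*, 56(6):3459–3479, 2018.

[14] L. Peng and W. Yin. Block acceleration without momentum: On optimal stepsizes of block gradient descent for least-squares. arXiv:2405.16020, 2024.

[15] R. Sun and Z.-Q. Luo. Guaranteed matrix completion via non-convex factorization. *IEEE Transactions on Information Theory*, 62(11):6535–6579, 2016.

[16] J. Tanner and K. Wei. Low rank matrix completion by alternating steepest descent methods. *Applied and Computational Harmonic Analysis*, 40(2):417–429, 2016.
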